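# Weighted preconditioning for saddle point problems arising from Neumann boundary control of incompressible flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a block preconditioner is constructed for velocity tracking by Neumann boundary control of the Stokes equations. The velocity is observed on the whole of a Lipschitz polygon or polyhedron. All components of the traction are controlled, without inequality constraints, on a fixed part of the boundary. We use conforming mixed elements with a local Fortin operator on sufficiently fine quasi-uniform meshes.

The Schur complement is approximated by two Stokes–Brinkman solves whose viscosity and drag are powers of a regularized distance to the control boundary. We prove eigenvalue bounds independent of the mesh size $h$ and the regularization parameter $\beta\le1$. No elliptic regularity is needed, and the stiffness matrix may be singular. For unsteady Stokes flow with the backward Euler scheme, the bounds are also independent of the time step, the final time and the viscosity $\nu\le 1$. Stationary linearized Navier–Stokes equations are covered under a uniqueness condition, with constants depending on their coefficients. A randomized implementation has nearly linear cost. In contrast, for stationary Stokes flow and $h\le c\beta^{1/3}$, every matching approximation with a nonnegative shift of order zero has condition number at least $c\beta^{-1/3}$.

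## 1 Introduction

Optimal control problems governed by PDEs lead to large saddle point systems that depend on a mesh size $h$ and a regularization parameter $\beta$. A preconditioner is called robust if its quality depends on neither. For distributed control, several robust preconditioners are known. In [2], Schöberl and Zulehner constructed one for elliptic state equations. In [3], Pearson and Wathen obtained another by matching both terms of the Schur complement. Zulehner [4] treated distributed velocity tracking for Stokes flow, and Leveque and Pearson [5] developed matching preconditioners for distributed Navier–Stokes control.

Boundary control is less well understood. For the Poisson equation, Rees, Dollar and Wathen [6] dropped the boundary term of the Schur complement, which gives bounds depending on $\beta$. Matching with a boundary mass matrix was proposed in [7, 8], but it does not inherit the bounds of the distributed case. Sogn and Zulehner [9], following Mardal, Nielsen and Nordaas [10], obtained $\beta$-independent estimates for scalar problems in formulations that require continuously differentiable trial functions. For incompressible flow, Heidel and Wathen [11] used the approach of [6]. They named robustness in $\beta$ as the desirable goal and noted that this construction cannot provide it. We know of no published preconditioner for boundary control of incompressible flow that is proved to be robust.

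A further obstacle is that the stiffness matrix is singular under pure Neumann conditions. In [1], Wang, Zhang and Chen bordered this matrix for the Poisson equation and built a triangular preconditioner for a permuted system. Their iteration numbers are insensitive to the mesh, but rise from about 12 to about 120 as $\beta$ falls from $10^{-2}$ to $10^{-8}$. This raises the question whether one modification of the stiffness matrix can remove both its singularity and the dependence on $\beta$.

We answer this question for incompressible flow. Under the assumptions of Section 2, which are those summarized in the abstract, we prove the following.

1. A Schur complement approximation built from a Stokes–Brinkman operator with variable viscosity is robust in $h$ and $\beta$ (Theorem 4.1).
2. For unsteady Stokes flow, it gives a preconditioner that is parallel in time and also robust in the time step, the final time and the viscosity (Theorem 4.2).
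3. Shifting the Stokes operator by a nonnegative term of order zero cannot give a robust matching approximation, however the term is distributed over the domain and its boundary (Theorem 4.3). The obstruction comes from incompressibility.
4. The optimality systems can be solved in nearly linear time by a randomized algorithm (Theorem 5.2).

Several ingredients are classical. Proposition 3.6 is a discrete, divergence-free relative of Rellich's inequality with the distance to the boundary (see Owen [12]). Cutting off a velocity and repairing its divergence with Bogovskii's operator is standard [13], and so is superapproximation in local finite element estimates [14, 15]. The transform in time follows Neumüller and Smears [16].

Section 2 states the problem and recalls earlier Schur complement approximations. Section 3 derives weighted estimates for discretely divergence-free fields. Section 4 presents the preconditioner and the spectral analysis. Section 5 treats the computational cost, and Section 6 concludes.

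## 2 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected polygon or polyhedron whose boundary is locally a Lipschitz graph, with outer normal $\mathbf n$. The boundary consists of a no-slip part $\Gamma_D$, a free part $\Gamma_F$ and a control part $\Gamma_C$. These are finite unions of closed $(d-1)$-simplices with disjoint relative interiors. Only $\Gamma_C$ must be nonempty. Put
$$\Gamma_N=\Gamma_F\cup\Gamma_C,\qquad d_C(x)=\operatorname{dist}(x,\Gamma_C),\qquad V=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\}.$$
The $L_2$ norm and inner product on a set $G$ are $\|\cdot\|_G$ and $(\cdot,\cdot)_G$. The subscript is omitted for $G=\Omega$.

For $0<\beta\le1$ we consider
$$\min_{y,u}\ \frac12\|y-y_d\|^2+\frac\beta2\|u\|_{\Gamma_C}^2, \tag{2.1}$$
where the velocity $y\in V$ and a pressure $q$ satisfy
$$a(y,v)-(q,\operatorname{div}v)=(f,v)+(u,v)_{\Gamma_C}\quad\forall v\in V,\qquad \operatorname{div}y=0. \tag{2.2}$$
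Here $a=a_1$, and for a weight $w$
$$a_w(y,v)=\int_\Omega w\,\big[Ey:Ev+((b\cdot\nabla)y+Ry)\cdot v\big].$$
Either $Ey=\nabla y$, which gives the do-nothing condition, or $Ey=(\nabla y+\nabla y^T)/\sqrt2$, which gives the physical traction. The vector field $b$ and the matrix field $R$ are fixed and bounded. The *Stokes case* is $b=0$, $R=0$. Other choices give the Oseen and linearized Navier–Stokes equations.

We assume that the adjoint velocity is unique:

**(U)** If $p\in V$ is divergence-free, vanishes on $\Gamma_C$, and satisfies $a(v,p)=0$ for all divergence-free $v\in V$, then $p=0$.

This always holds in the Stokes case, since a rigid motion vanishing on $\Gamma_C$ is zero. By the Fredholm alternative it also holds whenever (2.2) is uniquely solvable.

### 2.1 Discretization

Consider shape regular, quasi-uniform simplicial meshes that resolve the boundary parts, with largest element diameter $h$. Let $V_h\subset V$ and $Q_h\subset L_2(\Omega)$ be built from fixed affine families of elements with nodal degrees of freedom. The velocity element contains the linear polynomials. The pressure element contains the constants and may be discontinuous. Nodal interpolation into either space is denoted by $I_h$. We assume that there is a local Fortin operator:

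**(F)** There is a linear map $\Pi_h:H_0^1(\Omega)^d\to V_h\cap H^1_0(\Omega)^d$ such that $(\operatorname{div}(v-\Pi_hv),q)=0$ for all $q\in Q_h$, $\|\nabla\Pi_hv\|\le C\|\nabla v\|$, and $\operatorname{supp}\Pi_hv$ lies within distance $Ch$ of $\operatorname{supp}v$.

Examples are the MINI element and the planar $P_2$–$P_0$ element [17]. Another is the $P_2$–$P_1$ Taylor–Hood element, when every simplex has an interior vertex [18].

Throughout, $h\le h_0\le 1$. The threshold $h_0$, the constants $c,C$ and those hidden in $\lesssim$ and $\simeq$ depend only on the geometry, $b$, $R$, the elements, the mesh regularity and the constant in (F).

Let $U_h$ be the space of traces of $V_h$ on $\Gamma_C$, and let
$$X_h=\{v\in V_h:(\operatorname{div}v,q)=0\ \ \forall q\in Q_h\}.$$
Both spaces carry their $L_2$ inner products. Define $A:X_h\to X_h$ and $N:U_h\to X_h$ by $(Ay,v)=a(y,v)$ and $(Nu,v)=(u,v)_{\Gamma_C}$. The first order optimality conditions of the discrete problem are
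$$\mathcal A\begin{pmatrix}y\\u\\p\end{pmatrix}:=\begin{pmatrix}I&0&A^*\\0&\beta I&-N^*\\A&-N&0\end{pmatrix}\begin{pmatrix}y\\u\\p\end{pmatrix}=\begin{pmatrix}y_{d,h}\\0\\f_h\end{pmatrix}, \tag{2.3}$$
where $y_{d,h}$ and $f_h$ are the projections of the data onto $X_h$. No basis of $X_h$ is needed, since each solve on $X_h$ is a mixed problem on $V_h\times Q_h$. In the Stokes case with $\Gamma_D=\emptyset$, the operator $A$ is singular.

### 2.2 Preconditioning theory for the saddle point problem

The Schur complement of (2.3) is $S=AA^*+\beta^{-1}NN^*$. With the unsteady problem in mind, we study $S_{\beta,\omega}=S+\omega^2I$ for all $\omega\ge0$, that is,
$$(S_{\beta,\omega}\,p,p)=\|A^*p\|^2+\omega^2\|p\|^2+\beta^{-1}\|p\|^2_{\Gamma_C}. \tag{2.4}$$

Let $\widehat S$ be symmetric positive definite and put $\mathcal P=\operatorname{diag}(I,\beta I,\widehat S)$. If $\mu\ne1$ is an eigenvalue of $\mathcal P^{-1}\mathcal A$, elimination of $y$ and $u$ shows that $\mu(\mu-1)$ is an eigenvalue of $\widehat S^{-1}S$ (cf. [19]). Hence $c_1\widehat S\le S\le c_2\widehat S$ implies that the spectrum of $\mathcal P^{-1}\mathcal A$ lies in
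$$\Big[\tfrac{1-\sqrt{1+4c_2}}2,\tfrac{1-\sqrt{1+4c_1}}2\Big]\cup\{1\}\cup\Big[\tfrac{1+\sqrt{1+4c_1}}2,\tfrac{1+\sqrt{1+4c_2}}2\Big]. \tag{2.5}$$
For fixed $c_1,c_2>0$, MINRES then reduces the $\mathcal P^{-1}$-norm of the residual by a factor $\epsilon$ in $O(\log(1/\epsilon))$ steps.

### 2.3 Previous work

In our notation, the approach of [6, 11] is $\widehat S=AA^*$. It requires $A$ to be invertible and ignores the last term of (2.4). The matching strategy, for symmetric $A$, takes
$$\widehat S=(A+Y)^2 . \tag{2.6}$$
For distributed control, $Y=\beta^{-1/2}I$ gives $c_1=1/2$ and $c_2=1$ [3]. For boundary control, the choice in [7, 8] corresponds to $Y=\sqrt{h/\beta}\,NN^*$.

We proceed differently. We first show that the boundary term in (2.4) may be supplemented by a volume term with a slowly varying weight. We then put this weight into the principal part of the operator as well.

## 3 Weighted estimates

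A *length scale* is a 1-Lipschitz function $\sigma:\overline\Omega\to[h,\operatorname{diam}\Omega+2]$. All estimates below are uniform over length scales. Write
$$[p]_\sigma=\|\sigma^{-1}\nabla p\|+\|\sigma^{-2}p\|.$$
Apply Korn's inequality to $\sigma^{-1}p$, and the trace inequality $\|v\|^2_{\partial\Omega}\lesssim\int_\Omega(|v|^2+|v||\nabla v|)$ to $\sigma^{-3/2}p$. For $p\in V$ this gives
$$[p]_\sigma\lesssim\|\sigma^{-1}Ep\|+\|\sigma^{-2}p\|,\qquad \|\sigma^{-3/2}p\|_{\partial\Omega}\lesssim[p]_\sigma. \tag{3.1}$$
The first bound and Young's inequality yield
$$a_{\sigma^{-2}}(p,p)\ge c\,[p]^2_\sigma-C\|\sigma^{-2}p\|^2. \tag{3.2}$$

### 3.1 Local correction of the divergence

We use two properties of the domain.

**(G1)** If $g\in L_2(\Omega)$ has mean zero and is supported in a ball $B(x,r)$ with $x\in\overline\Omega$, then $g=\operatorname{div}v$ for some $v\in H^1_0(\Omega)^d$ supported in $B(x,Cr)$ with $\|\nabla v\|\lesssim\|g\|$.

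This is Bogovskii's theorem [13, Section III.3]. For small $r$ it is applied on a subdomain of diameter $O(r)$ that contains $\Omega\cap B(x,r)$ and is star-shaped with respect to a ball of comparable radius. For other $r$ it is applied on $\Omega$.

**(G2)** If $\Gamma\in\{\Gamma_C,\Gamma_F\}$ and $x\in\Gamma$, then $B(x,r)$ contains a ball of radius $c\min(r,1)$, centered on $\Gamma$, that meets $\Omega$ in a half-ball and $\partial\Omega$ in a flat disc contained in $\Gamma$.

To see this, shrink a simplex of $\Gamma$ towards $x$ and use the local graph representation of the boundary.

**Lemma 3.1.** *Let $x\in\overline\Omega$ and $h\le r\lesssim1$.*

*(a) If $x\in\Gamma\in\{\Gamma_C,\Gamma_F\}$, there is $v_0\in V_h$, supported in $B(x,Cr)$ and zero on $\partial\Omega\setminus\Gamma$, with $|v_0|+r|\nabla v_0|\lesssim1$ and $\int_{\partial\Omega}v_0\cdot\mathbf n\gtrsim r^{d-1}$.*

*(b) Let $g\in L_2(\Omega)$ be supported in $B(x,r)$. Suppose that $\int g=0$ or that $B(x,r)$ meets $\Gamma_N$. Then there is $v\in V_h$, supported in $B(x,Cr)$, with*
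$$(\operatorname{div}v,q)=(g,q)\quad\forall q\in Q_h,\qquad r^{-1}\|v\|+\|\nabla v\|\lesssim\|g\|.$$
*If $\int g=0$, then $v$ can be taken to vanish on $\partial\Omega$.*

*Proof.* (a) Apply (G2) with a sufficiently large fixed multiple of $r$. For $h\le h_0$ we obtain a ball of radius $s\ge8h$ with $s\simeq r$. Take a nonnegative cutoff that equals one on the concentric ball of radius $s/4$ and vanishes outside radius $s/2$. Its piecewise linear interpolant, multiplied by the normal of the disc, is the required $v_0$.

(b) If $\int g=0$, apply $\Pi_h$ to the field from (G1) and use Poincaré's inequality on the supporting ball. Otherwise take $v_0$ from (a), and choose $t$ so that $g-t\operatorname{div}v_0$ has mean zero. Then $|t|\lesssim r^{1-d/2}\|g\|$, so $tv_0$ satisfies the stated bound. Apply the first case to the remainder. ∎

We also need a partition of unity adapted to a length scale $\sigma$. Fix an enlargement factor $C_*\ge1$ and put $r(x)=4h+\sigma(x)/(8C_*)$. Select mesh vertices $x_i$ one at a time, each outside the balls $B(x_j,r(x_j)/4)$ already chosen, until none remains. Write
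$$r_i=r(x_i),\qquad B_i=B(x_i,r_i),\qquad B_i^*=B(x_i,C_*r_i).$$
The balls $B(x_i,r_i/2)$ cover $\overline\Omega$. On $B_i^*$ we have $|\sigma-\sigma(x_i)|\le4C_*h+\sigma(x_i)/8$ and $\sigma\ge h$, so $\sigma\simeq r_i$ there. Since the centers are separated, the balls $B_i^*$ have bounded overlap. There is a Lipschitz partition of unity $\{\phi_i\}$ on $\overline\Omega$ with $\operatorname{supp}\phi_i\subset B_i$ and $|\nabla\phi_i|\lesssim r_i^{-1}$. We choose $C_*$ large enough that $B_i^*$ contains the supports of the local corrections below.

Multiplication by a weight does not preserve $X_h$. The next lemma gives a substitute whose error involves no derivative of the field.

**Lemma 3.2.** *Let $\sigma$ be a length scale, let $k,t\in[-2,2]$, and let $w$ be Lipschitz with $|w|+\sigma|\nabla w|\lesssim\sigma^k$. For every $y\in X_h$ there is $z\in X_h$ with*
$$\|\sigma^tz\|+\|\sigma^{t+1}(\nabla z-w\nabla y)\|\lesssim\|\sigma^{t+k}y\|. \tag{3.3}$$
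*Each point of $\operatorname{supp}z$ lies within distance $\sigma(x')/2+C'h$ of some $x'\in\operatorname{supp}w$, where $C'$ does not depend on $w$.*

*Proof.* Fix $i$. Put $\phi=w\phi_i$ and $v=I_h(\phi y)$, and let $G_i$ be the union of the elements meeting $B_i$. We have $|\nabla\phi|\lesssim r_i^{k-1}$. On an element $T$, subtracting a constant from $\phi$ does not change $v-\phi y$. Inverse inequalities therefore give
$$h^{-1}\|v-\phi y\|_T+\|\nabla(v-\phi y)\|_T\lesssim r_i^{k-1}\|y\|_T .$$
In the same way, $\|\phi q-I_h(\phi q)\|_T\lesssim hr_i^{k-1}\|q\|_T$ for $q\in Q_h$. Since $y\in X_h$,
$$(\operatorname{div}v,q)=(\operatorname{div}(v-\phi y),q)+(y\cdot\nabla\phi,q)+(\operatorname{div}y,\phi q-I_h(\phi q)).$$
The right side is at most $Cr_i^{k-1}\|y\|_{G_i}\|q\|_{G_i}$ in absolute value. Hence it equals $(g,q)$ for some $g$ supported in $G_i$ with $\|g\|\lesssim r_i^{k-1}\|y\|_{G_i}$.

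Taking $q=1$ gives $\int g=\int_{\partial\Omega}v\cdot\mathbf n$, which is zero unless $G_i$ meets $\Gamma_N$. So Lemma 3.1(b) applies. Subtracting the resulting field from $v$, we obtain $z_i\in X_h$, supported in $B_i^*$, with
$$\|z_i\|+r_i\|\nabla z_i-w\phi_i\nabla y\|\lesssim r_i^k\|y\|_{G_i}.$$
Take $z_i=0$ when $w\phi_i=0$, and put $z=\sum_iz_i$. Bounded overlap gives (3.3). The support statement follows from $\operatorname{diam}B_i^*=8C_*h+\sigma(x_i)/4$. ∎

**Lemma 3.3.** *For every length scale $\sigma$ and all $y,p\in X_h$,*
$$[p]_\sigma\lesssim\|A^*p\|+\|\sigma^{-2}p\|, \tag{3.4}$$
$$|a_{\sigma^{-2}}(y,p)|\lesssim\|\sigma^{-2}y\|\,\big(\|A^*p\|+\|\sigma^{-2}p\|\big). \tag{3.5}$$

*Proof.* Apply Lemma 3.2 with $w=\sigma^{-2}$, $k=-2$, $t=0$. The integrand of $a(z,p)-a_w(y,p)$ is bounded by
$$C\big(|\nabla z-w\nabla y|+|z|+|wy|\big)\big(|\nabla p|+|p|\big).$$
Since $a(z,p)=(z,A^*p)$, it follows that
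$$|a_{\sigma^{-2}}(y,p)|\lesssim\|\sigma^{-2}y\|\big(\|A^*p\|+[p]_\sigma\big).$$
Taking $y=p$ and using (3.2) and Young's inequality gives (3.4). Substituting (3.4) into the last display gives (3.5). ∎

### 3.2 A discrete Rellich inequality

**Lemma 3.4.** *For sufficiently small $h_0$, every $p\in X_h$ satisfies $\|p\|\lesssim\|A^*p\|+\|p\|_{\Gamma_C}$.*

*Proof.* Otherwise there are $h_n\to0$ and $p_n\in X_{h_n}$ with $\|p_n\|=1$ for which the right side tends to zero. By (3.4) with $\sigma=1$, a subsequence converges weakly in $V$ and strongly in $L_2$. Its limit $p$ is nonzero, divergence-free and zero on $\Gamma_C$.

Every divergence-free $v\in V$ is the $H^1$ limit of fields $v_n\in X_{h_n}$. Indeed, approximate $v$ in $V_{h_n}$ and correct the divergence by Lemma 3.1(b) on a ball containing $\overline\Omega$. Thus $a(v,p)=\lim(v_n,A^*p_n)=0$, contrary to (U). ∎

The next lemma is a local version. Its essential feature is that $\delta$ can be made arbitrarily small while $\Lambda$ stays fixed.

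**Lemma 3.5.** *There is $\Lambda\ge1$ with the following property. For each $\delta>0$ there is $m\ge1$ such that, for $x\in\Gamma_C$, $mh\le r\le1/m$ and $p\in X_h$,*
$$\|p\|_{\Omega\cap B}\le\delta\big(\|p\|_{\Omega\cap B'}+r\|\nabla p\|_{\Omega\cap B'}\big)+m\big(r^{1/2}\|p\|_{\Gamma_C\cap B'}+r^{7/4}\|d_C^{1/4}A^*p\|_{\Omega\cap B'}\big), \tag{3.6}$$
*where $B=B(x,r)$ and $B'=B(x,\Lambda r)$.*

*Proof.* Suppose that (3.6) fails for some $\delta$ and every $m=n$, with data $x_n,r_n,h_n,p_n$. We rescale, pass to a limit and apply unique continuation.

*Rescaling.* Move the origin to the center of the ball given by (G2) inside $B(x_n,r_n)$, and divide lengths by $r_n$. Then $A^*p_n$ is multiplied by $r_n^2$; call the result $f_n$. The rescaled mesh sizes and lower order coefficients tend to zero. Normalize $p_n$ so that the first bracket in the rescaled form of (3.6) equals one. Then
$$\|p_n\|_{\Omega_n\cap B}>\delta,\qquad \|p_n\|_{\Gamma_C\cap B'}+\|d_C^{1/4}f_n\|_{\Omega_n\cap B'}\to0, \tag{3.7}$$
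where all objects are now rescaled.

After a rotation, $\Omega_n$ is given on any fixed ball, for large $n$, by $\xi_d>g_n(\xi')$. Here $g_n(0)=0$, and the Lipschitz constant $L$ depends only on $\Omega$. Pass to a subsequence with $g_n\to g$ locally uniformly. There are finitely many charts and face normals, so we may also assume that $\Omega_n\cap B_0$ is the same half-ball for all $n$, where $B_0=B(0,c)$ is the ball from (G2). Put
$$Z=\{|\xi'|<2,\ |\xi_d|<2L+2\},\qquad O=Z\cap\{\xi_d>g(\xi')\}.$$
The set $O$ is connected, and $B\subset Z$.

For $\Lambda$ large, vertical reflection across the graph extends $p_n$ to a bounded sequence in $H^1(Z)^d$. A subsequence converges weakly in $H^1(Z)^d$ and strongly in $L_2(Z)^d$ to some $p$. By (3.7), $\|p\|_O\ge\delta$, and $p$ has zero trace on the flat disc in $B_0$. Testing the discrete constraint with interpolants of functions in $C_c^\infty(O)$ shows that $\operatorname{div}p=0$ in $O$.

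*The limit equation.* Let $v\in C_c^\infty(O\cup B_0)^d$ be divergence-free. For large $n$, its support meets $\partial\Omega_n$ only in the flat disc, which belongs to $\Gamma_C$. Correct $I_hv$ by Lemma 3.1(b), whose estimates are invariant under scaling. This gives discretely divergence-free fields $v_n$ with $\|v_n-v\|_{H^1(\Omega_n)}\to0$. They are supported in a ball whose radius does not depend on $v$ or $\delta$. We take $\Lambda$ so large that $B'$ contains this ball.

On that ball, $d_C\gtrsim\xi_d-g_n(\xi')$. The one-dimensional embedding $H^1\subset L_\infty$ along vertical lines therefore gives $\|d_C^{-1/4}v_n\|\lesssim\|v_n\|_{H^1}$. By (3.7), $(v_n,f_n)\to0$. Passing to the limit in the rescaled identity $a(v_n,p_n)=(v_n,f_n)$ gives
$$\int_O Ev:Ep=0.$$

*Unique continuation.* Extend $p|_O$ by zero to the connected open set $O\cup B_0$. The extension is in $H^1$ and is divergence-free. Choosing $v=\Delta\psi-\nabla\operatorname{div}\psi$ with $\psi\in C_c^\infty(O\cup B_0)^d$ shows that it is biharmonic, hence real analytic. It vanishes on a half-ball, so it vanishes identically. This contradicts $\|p\|_O\ge\delta$. ∎

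**Proposition 3.6.** *Let $\ell=h+\beta^{1/3}$. For all $p\in X_h$,*
$$\int_\Omega\frac{|p|^2}{(d_C+\ell)^4}\lesssim\|A^*p\|^2+\beta^{-1}\|p\|^2_{\Gamma_C}. \tag{3.8}$$

*Proof.* Let $\delta$ be a constant to be fixed below, and take $m$ from Lemma 3.5. If $m\ell>1/m$, then (3.8) follows from Lemma 3.4. Otherwise $\sigma=d_C+m\ell$ is a length scale.

Put $\Omega_r=\{x\in\Omega:d_C(x)<r\}$. Square (3.6) and sum over a maximal $r/2$-separated subset of $\Gamma_C$. This gives
$$\begin{aligned}r^{-4}\|p\|^2_{\Omega_{r/2}}\le{}& C\delta^2\big(r^{-4}\|p\|^2_{\Omega_{\Lambda r}}+r^{-2}\|\nabla p\|^2_{\Omega_{\Lambda r}}\big)\\&+Cm^2\big(r^{-3}\|p\|^2_{\Gamma_C}+r^{-1/2}\|d_C^{1/4}A^*p\|^2_{\Omega_{\Lambda r}}\big).\end{aligned}$$

Now sum over the radii $r=2^jm\ell\le1/m$, $j\ge0$. A point $x$ with $d_C(x)<1/(4m)$ lies in $\Omega_{r/2}$ for one such $r\le4\sigma(x)$. At all other points $\sigma\ge1/(4m)$. On the right side, $x\in\Omega_{\Lambda r}$ requires $r\gtrsim\sigma(x)$, so each geometric series is bounded by a multiple of its value at $r=\sigma(x)$. Also $\sum r^{-3}\lesssim\beta^{-1}$. We obtain
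$$\|\sigma^{-2}p\|^2\le C\delta^2[p]_\sigma^2+C(m)\big(\|A^*p\|^2+\beta^{-1}\|p\|^2_{\Gamma_C}+\|p\|^2\big).$$
Neither the first constant here nor the constant in (3.4) depends on $\delta$ or $m$. Insert (3.4), and fix $\delta$ small enough to absorb the resulting multiple of $\|\sigma^{-2}p\|^2$. Lemma 3.4 and $\sigma\le m(d_C+\ell)$ complete the proof. ∎

## 4 Preconditioning

### 4.1 A new preconditioner

For $0<\beta\le1$ and $\omega\ge0$, with $0^{-1/2}=\infty$, define the length scale
$$\rho(x)=h+\min\{d_C(x)+\beta^{1/3},\ \omega^{-1/2}\}. \tag{4.1}$$
Let $\bar\rho$ be the piecewise constant function that agrees with $\rho$ at the barycenters. Then $|\rho-\bar\rho|\le h$ and $\bar\rho\simeq\rho$. Put $\vartheta=\beta^{-1}$ if $\beta<h^3$, and $\vartheta=0$ otherwise. Define
$$\begin{aligned}W(z,p)&=\int_\Omega(\bar\rho^{-4}+\omega^2)\,z\cdot p+\vartheta(z,p)_{\Gamma_C},\\ \widehat a(z,p)&=a_{\bar\rho^{-2}}(z,p)+\gamma W(z,p).\end{aligned} \tag{4.2}$$
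Write $\|v\|_W^2=W(v,v)$ and $\|v\|_*^2=\|\rho^{-1}\nabla v\|^2+\|v\|^2_W$.

In the Stokes case we take $\gamma=1$. Otherwise $\gamma$ is a sufficiently large constant, independent of $h$, $\beta$ and $\omega$. By (3.1) and Young's inequality,
$$\widehat a(v,v)\gtrsim\|v\|_*^2,\qquad|\widehat a(z,v)|\lesssim\|z\|_*\|v\|_*\qquad(z,v\in V_h). \tag{4.3}$$

Let $\widehat A$ and $W$ denote the operators of the forms (4.2) on $X_h$. We propose
$$\widehat S_{\beta,\omega}=\widehat A\,W^{-1}\widehat A^*. \tag{4.4}$$
The system $\widehat S_{\beta,\omega}\,p=g$ is solved in two steps:
$$\begin{cases}\text{find }z\in X_h\text{ with }\ \widehat a(z,v)=(g,v)&\forall v\in X_h,\\ \text{find }p\in X_h\text{ with }\ \widehat a(v,p)=W(z,v)&\forall v\in X_h.\end{cases} \tag{4.5}$$
In the Stokes case both steps have the same matrix. It is a Stokes–Brinkman matrix with viscosity $\bar\rho^{-2}$ and drag $\bar\rho^{-4}+\omega^2$. By (4.3), $\widehat A$ is invertible even when $A$ is singular, so no bordering is required.

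### 4.2 Spectral analysis of the preconditioner

**Theorem 4.1.** *Under the assumptions of Section 2, including (U) and (F), there are $c_1,c_2,h_0>0$ such that*
$$c_1\widehat S_{\beta,\omega}\le S_{\beta,\omega}\le c_2\widehat S_{\beta,\omega}\qquad\text{for all }h\le h_0,\quad 0<\beta\le1,\quad\omega\ge0.$$
*In particular, for $\mathcal P=\operatorname{diag}(I,\beta I,\widehat S_{\beta,0})$, the eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in the set (2.5), which is independent of $h$ and $\beta$.*

*Proof.* For $p\in X_h$ put
$$\|p\|_{\widehat S}=(\widehat S_{\beta,\omega}\,p,p)^{1/2}=\sup_{0\ne z\in X_h}\frac{\widehat a(z,p)}{\|z\|_W}.$$
Since $|\bar\rho^{-2}-\rho^{-2}|\lesssim h\rho^{-3}$, the inverse inequality for $z$ gives
$$|a_{\bar\rho^{-2}}(z,p)-a_{\rho^{-2}}(z,p)|\lesssim\|\rho^{-2}z\|\,[p]_\rho. \tag{4.6}$$

*The bound $\widehat S_{\beta,\omega}\lesssim S_{\beta,\omega}$.* Lemma 3.3 and (4.6) give $\|p\|_{\widehat S}\lesssim\|A^*p\|+\|p\|_W$. Moreover,
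$$\rho^{-4}\le(d_C+h+\beta^{1/3})^{-4}+\omega^2.$$
Hence Proposition 3.6 gives $\|p\|_W^2\lesssim(S_{\beta,\omega}\,p,p)$, and the bound follows.

*The bound $S_{\beta,\omega}\lesssim\widehat S_{\beta,\omega}$.* By (4.3),
$$\|p\|_*^2\lesssim\widehat a(p,p)\le\|p\|_{\widehat S}\|p\|_W,$$
and therefore
$$[p]_\rho+\|p\|_W\lesssim\|p\|_{\widehat S}. \tag{4.7}$$
This controls the second term of (2.4). It also controls the third if $\beta<h^3$. If $\beta\ge h^3$, then $\rho\le2\beta^{1/3}$ on $\Gamma_C$, and the third term is controlled by (3.1) and (4.7).

It remains to estimate $\|A^*p\|$. If $\omega>h^{-2}$, then $\|A^*p\|\lesssim h^{-2}\|p\|\le\|p\|_W$, and we are done. So let $\omega\le h^{-2}$. Then $\rho\le2\omega^{-1/2}$, and thus $\omega^2\lesssim\rho^{-4}$.

Define $\chi=1$ if $\beta\ge h^3$. If $\beta<h^3$, define
$$\chi=\min\{1,(d_C/h-2C'-4)_+\},$$
with $C'$ from Lemma 3.2. In the latter case $\rho\le d_C+2h$, so $\rho\simeq h$ wherever $\chi<1$. In both cases $w=\chi\rho^2$ satisfies $|w|+\rho|\nabla w|\lesssim\rho^2$.

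Given $y\in X_h$, apply Lemma 3.2 with this $w$, $k=2$ and $t=-2$. The inverse inequality gives $\|\rho(1-\chi)\nabla y\|\lesssim\|y\|$. We obtain $z\in X_h$ with
$$\|\rho^{-2}z\|+\|\rho(\rho^{-2}\nabla z-\nabla y)\|\lesssim\|y\|. \tag{4.8}$$
If $\beta<h^3$, every $x'\in\operatorname{supp}w$ satisfies $d_C(x')>\rho(x')/2+C'h$, so $z$ vanishes on $\Gamma_C$. Thus $\|z\|_W\lesssim\|y\|$ in both cases. By (4.6) and (4.8),
$$|a(y,p)-a_{\bar\rho^{-2}}(z,p)|\lesssim\|y\|\,[p]_\rho.$$
Together with (4.7), this gives
$$|a(y,p)|\le|\widehat a(z,p)|+\gamma|W(z,p)|+C\|y\|\,[p]_\rho\lesssim\|y\|\,\|p\|_{\widehat S}.$$
Taking the supremum over $y\in X_h$ yields $\|A^*p\|\lesssim\|p\|_{\widehat S}$. ∎

### 4.3 The time-dependent problem

Consider unsteady Stokes flow with viscosity $0<\nu\le1$ and a given initial velocity. The backward Euler scheme with step $\tau>0$ is
$$\tau^{-1}(y^i-y^{i-1})+\nu Ay^i=Nu^i+f^i,\qquad i=1,\dots,n_t.$$
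We minimize $\frac\tau2\sum_i\big(\|y^i-y_d^i\|^2+\beta\|u^i\|^2_{\Gamma_C}\big)$.

Let $D$ be the lower bidiagonal matrix with $1/\tau$ on the diagonal and $-1/\tau$ below it. The optimality system has the form (2.3), with $A$ replaced by $D\otimes I+\nu I\otimes A$ and $N$ by $I\otimes N$. Denote its Schur complement by $\mathbf S$.

The matrix $\tau^2DD^T$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Hence $DD^T=\Phi\operatorname{diag}(\omega_j^2)\Phi^T$, where
$$\theta_j=\frac{(2j-1)\pi}{2n_t+1},\qquad\omega_j=\frac2\tau\sin\frac{\theta_j}2,$$
and the $j$th column of the orthogonal matrix $\Phi$ is a multiple of $(\cos((i-\frac12)\theta_j))_i$. Define
$$\widehat{\mathbf S}=(\Phi\otimes I)\,\operatorname{diag}_j\big(\nu^2\widehat S_{\nu^2\beta,\ \omega_j/\nu}\big)\,(\Phi^T\otimes I). \tag{4.9}$$
Its inverse is applied by fast Fourier transforms in time and $n_t$ independent problems (4.5).

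**Theorem 4.2.** *In the Stokes case, with the constants of Theorem 4.1,*
$$c_1\widehat{\mathbf S}\le\mathbf S\le2c_2\widehat{\mathbf S}$$
*for all $h\le h_0$, $\beta,\nu\in(0,1]$, $\tau>0$ and $n_t\ge1$.*

*Proof.* Put $\mathbf S_0=DD^T\otimes I+I\otimes(\nu^2A^2+\beta^{-1}NN^*)$. Then
$$\mathbf S-\mathbf S_0=\nu(D+D^T)\otimes A\ge0,$$
because both factors are positive semidefinite. The inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives $\mathbf S\le2\mathbf S_0$. After conjugation by $\Phi\otimes I$, the operator $\mathbf S_0$ is block diagonal with blocks $\nu^2S_{\nu^2\beta,\,\omega_j/\nu}$. Apply Theorem 4.1 to each block. ∎

### 4.4 Spectral analysis of the matching strategy

We now show that (2.6) cannot replace (4.4). Call $Y:X_h\to X_h$ a *nonnegative shift of order zero* if
$$(Yp,v)=\sum_{j,k}\int_{\overline\Omega}v_jp_k\,d\Xi_{jk}$$
for a finite measure $\Xi$ with symmetric positive semidefinite matrix values. This includes nonnegatively weighted volume and boundary mass matrices, their lumped versions and anisotropic drag. The measure may depend arbitrarily on $h$ and $\beta$.

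**Theorem 4.3.** *In the stationary Stokes case there is $c>0$ with the following property. Let $0<\beta\le1$ and $h\le c\beta^{1/3}$, and let $Y$ be a nonnegative shift of order zero. If*
$$\alpha_1S\le(A+Y)^2\le\alpha_2S$$
*with $\alpha_1>0$, then $\alpha_2/\alpha_1\ge c\beta^{-1/3}$.*

*Proof.* We may assume that $\beta$ is small. Put $\ell=\beta^{1/3}$, and fix a ball $B_0=B(x_0,s)$ as in (G2) for $\Gamma_C$, with $s\simeq1$. We estimate $((A+Y)v_*,v_*)$ from both sides for one field $v_*$ that crosses $\Gamma_C$.

*Test fields.* Let $B(x,Cr)\subset B_0$ with $x\in\overline\Omega$ and $r\ge h$, and let $e$ be a unit vector. Cutting off a stream function or vector potential gives a smooth divergence-free $v$ that equals $e$ on $B(x,r)$ and is supported in $B(x,2r)$. Its derivatives of order $j$ are $O(r^{-j})$. Correcting $I_hv$ by Lemma 3.1(b) gives $v_h\in X_h$, supported in $B(x,Cr)$, with
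$$r^{-1}\|v-v_h\|+\|\nabla(v-v_h)\|\lesssim hr^{d/2-2},\qquad\|v-v_h\|_{L_\infty}\lesssim(h/r)^{1/2}. \tag{4.10}$$
The second estimate follows after scaling to $r=1$, from $H^1\subset L_6$ and the inverse inequality.

*Upper bound.* Cover $\overline\Omega\cap B(x_0,s/2)$ by balls $B(x_i,r_i)$ of bounded overlap, centered in this set, with $r_i=\varepsilon(d_C(x_i)+\ell)$ for a small fixed $\varepsilon$. Then
$$\sum_ir_i^{d-2}\lesssim\int_\Omega(d_C+\ell)^{-2}\lesssim\ell^{-1}.$$
Let $v_{ik}$ be the discrete test field for the $i$th ball and the $k$th coordinate vector. We claim that
$$((A+Y)v_{ik},v_{ik})\lesssim\sqrt{\alpha_2}\,r_i^{d-2}. \tag{4.11}$$

Suppose first that $B(x_i,Cr_i)$ meets $\partial\Omega$, so that $r_i\simeq\ell$. By (3.1) with $\sigma=\ell$, we have $S\lesssim(A+\ell^{-2}I)^2$. The square root is operator monotone, so $A+Y\lesssim\sqrt{\alpha_2}(A+\ell^{-2}I)$. This gives (4.11).

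Otherwise $v_{ik}$ vanishes on $\partial\Omega$. For $y\in X_h$ and the corresponding smooth field $v$,
$$a(y,v_{ik})=-(y,\Delta v)+a(y,v_{ik}-v).$$
By (4.10) and the inverse inequality, $(Sv_{ik},v_{ik})^{1/2}=\|Av_{ik}\|\lesssim r_i^{d/2-2}$. Since $\|v_{ik}\|\lesssim r_i^{d/2}$, the Cauchy–Schwarz inequality gives (4.11) again.

For $h\le c\ell$, (4.10) shows that $\sum_kv_{ik}v_{ik}^T\ge I/2$ on $\overline\Omega\cap B(x_i,r_i)$. Summing (4.11) yields
$$\operatorname{tr}\Xi\big(\overline\Omega\cap B(x_0,s/2)\big)\lesssim\sqrt{\alpha_2}\,\ell^{-1}.$$
Using (4.11) on an interior ball with $r_i\simeq1$ also shows that $\alpha_2\gtrsim1$.

Let $v_*$ be the discrete test field for $x=x_0$, $e=\mathbf n$, and a fixed radius $r_*$ so small that its support lies in $B(x_0,s/2)$. It is bounded in $H^1$ and in $L_\infty$. Therefore
$$((A+Y)v_*,v_*)\lesssim\sqrt{\alpha_2}\,\beta^{-1/3}. \tag{4.12}$$

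*Lower bound.* Fix $0\le\phi\in C_c^\infty(B(x_0,r_*))$ with $\phi(x_0)>0$, and put $F(p)=\int_{\Gamma_C}\phi\,p\cdot\mathbf n$. Then $F(v_*)\gtrsim1$ by (4.10). For $p\in X_h$, the divergence constraint gives
$$F(p)=(\nabla\phi,p)+(\phi-I_h\phi,\operatorname{div}p),$$
so $|F(p)|\lesssim\|p\|$. Thus $F(p)=(g,p)$ for some $g\in X_h$ with $\|g\|\lesssim1$.

Since also $|F(p)|\lesssim\|p\|_{\Gamma_C}$, we have $S\gtrsim\beta^{-1}g\otimes g$. Taking square roots gives
$$A+Y\gtrsim\sqrt{\alpha_1}\,\beta^{-1/2}\,\frac{g\otimes g}{\|g\|}.$$
Hence $((A+Y)v_*,v_*)\gtrsim\sqrt{\alpha_1}\,\beta^{-1/2}$. Comparison with (4.12) proves the theorem. ∎

A robust shift would therefore have to resist slowly varying normal flow with strength $\beta^{-1/2}$. Local test fields limit a shift of order zero to strength $\beta^{-1/3}$.

## 5 Computational cost

The coefficients in (4.5) have a contrast that grows as $h$ and $\beta$ decrease. We show that these problems are still inexpensive to solve. On $Q_h$ define
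$$\|q\|_\circ=\sup_{0\ne v\in V_h}\frac{(\operatorname{div}v,q)}{\|v\|_*}.$$
This is a norm by Lemma 3.1(b). By (4.3) and Brezzi's theorem [17], the mixed forms of both problems in (4.5) are uniformly well conditioned in the norms $\|\cdot\|_*$ and $\|\cdot\|_\circ$. It suffices to precondition these two norms.

A *graph form* is a quadratic form $\sum_{ij}w_{ij}(x_i-x_j)^2+\sum_iw_ix_i^2$ with nonnegative weights. By elementwise norm equivalence, $\|v\|_*^2$ is uniformly equivalent to a graph form in the nodal components of $v$, with $O(h^{-d})$ terms.

For the pressure we use a local counterpart of the Cahouet–Chabard construction [20]. Take the partition of unity of Section 3.1 with $\sigma=\rho$, and let $G_i$ be the union of the elements meeting $B_i$. Put $\Gamma_0=\Gamma_N$ if $\vartheta=0$, and $\Gamma_0=\Gamma_F$ otherwise. Define
$$\kappa_i=\begin{cases}r_i^{d+2},&G_i\text{ meets }\Gamma_0,\\ \beta h^{d-1},&G_i\text{ meets }\Gamma_C\text{ but not }\Gamma_0,\\0,&\text{otherwise}.\end{cases}$$
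In the second case $\beta<h^3$ and $r_i\simeq h$.

**Lemma 5.1.** *If $\omega\le h^{-2}$, then for all $q\in Q_h$,*
$$\|q\|_\circ^2\simeq\sum_i\min_{t_i\in\mathbb R}\big(r_i^2\|q-t_i\|^2_{G_i}+\kappa_it_i^2\big). \tag{5.1}$$

*Proof.* For $v\in V_h$ put $v_i=I_h(\phi_iv)$. Then $v=\sum_iv_i$ and $\sum_i\|v_i\|_*^2\lesssim\|v\|_*^2$. For any $t_i$,
$$(\operatorname{div}v_i,q)=(\operatorname{div}v_i,q-t_i)+t_i\int_{\partial\Omega}v_i\cdot\mathbf n .$$
We have $\|\operatorname{div}v_i\|\lesssim r_i\|v_i\|_*$. The flux is at most $C\sqrt{\kappa_i}\|v_i\|_*$ in absolute value. This follows from the divergence theorem in the first case of the definition of $\kappa_i$, and from the boundary term of $W$ in the second. In the third case the flux vanishes. Summation proves the upper bound for $\|q\|_\circ$.

For the converse, let $s_i$ be the supremum defining $\|q\|_\circ$, restricted to fields supported in $B_i^*$. Bounded overlap gives $\sum_is_i^2\lesssim\|q\|^2_\circ$. If $\kappa_i>0$, take $v_0$ from Lemma 3.1(a) with radius $r_i$, at a point of $G_i\cap\Gamma_0$ or $G_i\cap\Gamma_C$ according to the case. Since $\omega^2\lesssim\rho^{-4}$, its flux is at least $c\sqrt{\kappa_i}\|v_0\|_*$.

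Let $G$ be the intersection of $\Omega$ with a ball $B(x_i,Cr_i)$ containing $G_i$ and, if defined, $\operatorname{supp}v_0$. Let $t_i$ be the mean of $q$ over $G$. Lemma 3.1(b), applied to $g=(q-t_i)1_G$, gives a field that vanishes on $\partial\Omega$. Testing with it shows that $r_i\|q-t_i\|_G\lesssim s_i$. Testing with $v_0$ then gives $\sqrt{\kappa_i}|t_i|\lesssim s_i$. Summing the squares completes the proof. ∎

Before minimization, the right side of (5.1) is equivalent to a graph form in the nodal values of $q$ and the variables $t_i$. It has $O(h^{-d})$ terms. The pressure block of its inverse is the inverse of the minimized form.

If $\omega>h^{-2}$, then $\|v\|_*^2\simeq\omega^2\|v\|^2+\vartheta\|v\|^2_{\Gamma_C}$. After division by $\omega^2h^4$, this is equivalent to the squared norm for the parameters $\omega'=h^{-2}$ and $\beta'=\min\{1,\beta\omega^2h^4\}$, so Lemma 5.1 applies again. The mass solve on $X_h$, needed for the first block of $\mathcal P$, is covered by $\omega=h^{-2}$ and $\beta=1$.

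Let $\mathcal N$ be the total number of finite element unknowns. Put $K=1/(h\beta)$ for the stationary problem, and $K=(n_t+\tau+\tau^{-1})/(h\beta\nu)$ for the unsteady problem.

**Theorem 5.2.** *In the setting of Theorem 4.1 or Theorem 4.2, let $0<\epsilon<1/2$. A randomized algorithm computes the coefficient vectors of $y$, $u$ and $p$ in*
$$O\big(\mathcal N\log^C(K/\epsilon)\big)$$
*expected arithmetic operations. With high probability, their Euclidean error is at most $\epsilon$ times the Euclidean norm of the assembled right-hand side.*

*Proof.* The matrices, balls and graphs can be constructed in nearly linear time with a quadtree or octree. Join all the graph forms at one ground vertex. This gives a graph Laplacian $\mathcal L$ with $O(\mathcal N)$ edges.

The algorithm of Kyng and Sachdeva [21] computes, in $O(\mathcal N\log^3\mathcal N)$ expected operations, a sparse Cholesky factorization of a matrix $\mathcal Z$ such that $\mathcal L/2\le\mathcal Z\le3\mathcal L/2$ with high probability. This provides uniform block diagonal preconditioners for all the mixed problems above. Richardson iteration on their preconditioned normal equations gives linear approximate inverses with relative error $\delta$ in $O(\log(1/\delta))$ steps. The boundary mass matrix is uniformly well conditioned and is treated in the same way.

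For the outer system, start from zero and iterate
$$\mathbf x\leftarrow\mathbf x+\theta\,\mathcal P^{-1}\mathcal A\,\mathcal P^{-1}(\mathbf b-\mathcal A\mathbf x)$$
with a small fixed $\theta>0$. Here $\mathcal A$ and the right-hand side $\mathbf b$ are assembled on the unconstrained spaces, and $\mathcal P^{-1}$ maps into the discretely divergence-free subspace. By (2.5), the matrix $H=I-\theta(\mathcal P^{-1}\mathcal A)^2$ is a uniform contraction on that subspace in the $\mathcal P$-norm. The norms and matrices involved are all controlled by fixed powers of $K$. With exact inner solves, $O(\log(K/\epsilon))$ steps therefore suffice.

Finally, $H-I$ maps into the constrained subspace. Hence $H^j=I+\sum_{i<j}H^i(H-I)$ has Euclidean norm at most $CK^C$ for all $j$. Replacing the inner solves by approximations with $\delta=c(\epsilon/K)^{C}$, for a sufficiently large $C$, changes the result by at most $\epsilon|\mathbf b|/2$. The transforms in (4.9) cost $O(\mathcal N\log (2n_t))$ per step. Multiplying the costs proves the theorem. ∎

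## 6 Conclusion

We have constructed a preconditioner for Neumann boundary control of incompressible flow that is robust in the mesh size and the regularization parameter. A discrete Rellich inequality converts the boundary term of the Schur complement into a volume weight, and two weighted Stokes–Brinkman solves then give a spectrally equivalent approximation. For unsteady Stokes flow the bounds are also uniform in the time step, the final time and the viscosity, and the total cost is nearly linear. No nonnegative shift of order zero makes the matching approximation robust for the Stokes problem.

The analysis requires quasi-uniform meshes, observation of the velocity on the whole domain, and unconstrained control of all traction components on $\Gamma_C$. It does not cover a pressure term in the objective, such as the one in [11]. For linearized Navier–Stokes equations, no uniformity in the Reynolds number is claimed. The constants come partly from compactness arguments and are not explicit, and no numerical experiments are reported here.
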